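# How Many Wages Follow Beliefs? Sharp Bounds for Moral Hazard with Heterogeneous Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a principal moves probability from one output level to another, one expects her to pay less where she added probability and more where she removed it. We determine the exact worst case of this comparative static in the Grossman–Hart model with heterogeneous beliefs, holding the implemented action fixed. With $S$ states and $k<S$ actions, at almost every belief the prediction for marginal shifts is correct for at least $N(S,k)$ pairs of states. This number comes from Turán's theorem for connected graphs, and for fixed $k$ and large $S$ it is a fraction $1/k$ of all pairs. For every smooth risk-averse utility function, the bound is attained at common beliefs under strictly monotone likelihood ratios. No such guarantee exists for shifts in the agent's belief or in a common belief, even with two actions and CARA utility. Finally, suppose the implemented action strictly dominates the others in likelihood ratio and the second best differs from the first best. Then any function of the contract that is monotone in likelihood-ratio disagreement is locally constant on the contracts with the same binding constraints.

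## 1 Introduction

In the theory of Holmström (1979) and Grossman and Hart (1983), a wage scheme insures the agent and motivates him. If the parties disagree about the distribution of output, it also lets them bet against each other. Each party wants to receive money in the states that it considers relatively likely, so wages should respond to beliefs in a predictable direction.

Dumav, Khan and Rigotti (2021), henceforth DKR, give this idea a precise form. Their Proposition 4 concerns two actions, three states and CARA utility. It says that moving the principal's probability from state $t$ to state $s$ lowers the wage in $s$ and raises the wage in $t$. They interpret their results as linking disagreement, ordered by likelihood ratios, to the power of incentives, measured by the variance of wages. They leave open what happens with more states and actions. How much of the prediction survives in general? And does more disagreement produce a higher-powered contract, under any definition of power?

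We answer the first question exactly, for marginal shifts and a fixed implemented action. Call a pair of states *aligned* if both wages respond weakly in the predicted direction. Divide the $S$ states into $k$ classes whose sizes $S_1,\dots,S_k$ differ by at most one, and put

$$
N(S,k)=\sum_{j=1}^k\binom{S_j}{2}+k-1 .
$$

At almost every belief, if the binding constraints have rank $k$, at least $N(S,k)$ pairs are aligned (Proposition 1). The rank is at most the number of actions. The bound requires only smoothness, risk aversion and full support. With ten states, and hence 45 pairs, it reads as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 to 9 |
|---|---|---|---|---|---|
| $N(10,k)$ | 45 | 21 | 14 | 11 | 9 |

The bound cannot be raised by a single pair. For every $2\le k<S$ and every smooth risk-averse utility function, we construct a $k$-action problem with exactly $N(S,k)$ aligned pairs (Proposition 2). It has common beliefs, strictly monotone likelihood ratios and an increasing optimal wage. Thus no restriction on risk preferences improves the guarantee. Since $N(3,2)=2$, the result also shows that DKR's proposition does not hold for all three pairs in their own setting.

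The answer to the second question is negative. Suppose the implemented action strictly dominates the others in likelihood ratio, and the second best differs from the first best. Then every small change in the contract that preserves the binding constraints can be produced by making the principal more pessimistic, and also by making her more optimistic (Proposition 3). No index of the contract that distinguishes among these changes can be monotone in disagreement.

DKR also point out that little is known about perturbing a common belief. We show that for such shifts, and for shifts in the agent's belief alone, the natural prediction can fail for every pair of states at once. Two actions and CARA utility suffice (Proposition 4).

Apart from DKR, the closest work is de la Rosa (2011), who separates the incentive and wager effects of overconfidence in a model with two outcomes. Santos-Pinto (2008) studies a worker with mistaken beliefs, Adrian and Westerfield (2009) study disagreement in continuous time, and Sinander (2023) gives behavioral definitions of optimism and overconfidence. We know of no earlier bound on the number of aligned pairs.

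Our methods have several antecedents. The derivative of wages with respect to the principal's belief is a substitution matrix, and its calculation is standard. The connectedness step in Proposition 1 is a version of the observation of Hicks (1939) that at least $n-1$ pairs among $n$ goods must be substitutes. Granot and Veinott (1985) and Gautier, Granot and Zheng (1998) ask when two given variables are substitutes throughout a class of separable convex programs. We instead count the pairs that behave well at a given optimum. For this we use the connected form of Turán's theorem, due to Christophe et al. (2008) and independently to Gitler and Valencia; see Bougard and Joret (2008). Our contribution is to show that this theorem governs optimal contracts, and that contracts attain its bound.

## 2 Model

There are $S\ge2$ states, with outputs $y_1<\dots<y_S$, and finitely many actions. Action $a$ costs the agent $c(a)$, and he believes that it generates the distribution $q(a)$. The risk-neutral principal implements a fixed action $H$, under which her own belief is $p$. We write $q=q(H)$. All distributions have full support.

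The agent's utility $u$ is twice continuously differentiable on an open interval, with $u'>0$ and $u''<0$. His reservation utility is $\bar u$. By CARA utility we mean $u(w)=-e^{-w}$.

With $v_s=u(w_s)$ and $h=u^{-1}$, the principal solves

$$
\min_v\ \sum_s p_s h(v_s)\quad\text{subject to}\quad
q\cdot v-c(H)\ge \bar u,\qquad q\cdot v-c(H)\ge q(a)\cdot v-c(a)\quad\forall a .
$$

The objective is strictly convex and the constraints are linear, so there is at most one solution. We consider beliefs at which one exists. Participation binds, since otherwise all the $v_s$ could be lowered by a small constant.

An action is *tight* if $q(a)\cdot v=\bar u+c(a)$. In particular, $H$ is tight. The *rank* $k$ of the contract is the dimension of the span of the vectors $q(a)$ over tight actions. A feasible contract with binding participation is optimal if and only if

$$
\frac{p_s}{u'(w_s)}=\lambda q_s+\sum_{a\ne H}\mu_a\,[\,q_s-q_s(a)\,]\qquad\forall s
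\tag{2.1}
$$

for some $\lambda,\mu_a\ge0$, with $\mu_a=0$ unless $a$ is tight. Summing over states shows that $\lambda>0$.

We write $f\succsim g$ if $f_s/g_s$ is weakly increasing in $s$, and $f\succ g$ if it is strictly increasing. When $q\succsim p\succsim p'$, the agent is the more optimistic party, and disagreement is greater at $p'$ than at $p$. Unit vectors are denoted $e_s$.

**Definition 1.** A belief $p$ is *regular* if, on a neighborhood of $p$, an optimal contract exists and its set of tight actions is constant.

Lemma 1 below shows that almost every belief we consider is regular, and that wages are differentiable at regular beliefs.

**Definition 2.** At a regular belief $p$, the pair $\{s,t\}$ is *aligned* if, along the path $p+\varepsilon(e_s-e_t)$,

$$
\frac{dw_s}{d\varepsilon}\le0\le\frac{dw_t}{d\varepsilon}\qquad\text{at }\varepsilon=0 .
$$

Otherwise it is *reversed*.

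Exchanging $s$ and $t$ gives the same condition. In a reversed pair, one of the two wages moves strictly against the prediction for all sufficiently small shifts.

## 3 Symmetric Information

When the action is contractible, only participation constrains the principal. As DKR compute, the first-best contract under CARA utility is

$$
w_s=\log(q_s/p_s)-\log\big(-\bar u-c(H)\big).
\tag{3.1}
$$

This formula supplies three benchmarks.

**Observation 3.1.** *In the first best with CARA utility:*

1. *Moving the principal's probability from $t$ to $s$ lowers $w_s$ and raises $w_t$.*
2. *If $q\succsim p\succsim p'$, the variance of wages under $q$ is at least as large at $p'$ as at $p$.*
3. *Moving the agent's probability from $t$ to $s$ raises $w_s$ and lowers $w_t$.*

Parts 1 and 3 are immediate. For part 2, let $w$ and $w'$ be the two contracts. Both $w$ and $w'-w$ are increasing in the state, so their covariance is nonnegative. Hence $\operatorname{Var}_q(w')\ge\operatorname{Var}_q(w)$.

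## 4 Moral Hazard with Asymmetric Information

We now ask what remains of each benchmark when the action is hidden. A small example shows what can go wrong with the first two.

### 4.1 Two Actions and Three States

Take CARA utility, actions $H$ and $L$, and

$$
p=q=\left(\tfrac13,\tfrac13,\tfrac13\right),\quad q(L)=\left(\tfrac12,\tfrac13,\tfrac16\right),\quad c(H)=\tfrac1{24},\quad c(L)=0,\quad \bar u=-\tfrac{29}{72}.
$$

The contract $w=(\log2,\log3,\log4)$ makes both actions tight and satisfies (2.1) with $\lambda=3$ and $\mu_L=2$. The contracts that keep both actions tight are given by

$$
(e^{-w_1},e^{-w_2},e^{-w_3})=\left(\tfrac12+\tau,\ \tfrac13-2\tau,\ \tfrac14+\tau\right).
$$

At nearby beliefs the optimal $\tau$ solves

$$
\frac{p_1}{1/2+\tau}-\frac{2p_2}{1/3-2\tau}+\frac{p_3}{1/4+\tau}=0 .
$$

Differentiating at the common belief gives

$$
\dot\tau=\tfrac3{56}\,(2\dot p_1-6\dot p_2+4\dot p_3),\qquad \dot w=\dot\tau\,(-2,6,-4).
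$$

**Observation 4.1.** *For $\dot p=(1,0,-1)$, the response is $\dot w=\frac3{14}(1,-3,2)$. The wage in state 1 rises with the principal's probability of that state, so $\{1,3\}$ is reversed.*

The proof of DKR's Proposition 4 works out the pair $\{2,3\}$ and treats the others by analogy. The example shows that the analogy fails for $\{1,3\}$.

**Observation 4.2.** *For $\dot p=(5,-2,-3)$, the response is $\dot w=-\frac{15}{14}(1,-3,2)$. This shift and the preceding one both make the agent strictly more optimistic than the principal, yet they move the contract in opposite directions.*

### 4.2 Many Actions and $S$ States: A Lower Bound

It helps to describe the response of wages geometrically. A *configuration* consists of weights $m_s>0$ and vectors $x_s$ that span $\mathbf R^k$ and lie on a hyperplane $\{x:\nu\cdot x=1\}$. It defines

$$
G=\sum_s m_sx_sx_s^{\top},\qquad \langle x,x'\rangle=x^\top G^{-1}x',\qquad
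\Omega_{st}=\langle x_s,x_t\rangle-\frac{\delta_{st}}{m_s},
\tag{4.1}
$$

where $\delta_{st}$ is the Kronecker delta.

Every optimal contract of rank $k$ gives a configuration. Let $Q$ be a $k\times S$ matrix whose rows form a basis of the span of the tight $q(a)$, and let $Q_s$ be its columns. Let $T_s=-u'(w_s)/u''(w_s)$ denote risk tolerance, and set

$$
x_s=\frac{u'(w_s)}{p_s}\,Q_s,\qquad m_s=p_sT_s .
\tag{4.2}
$$

By (2.1), there is a $\nu$ with $\nu\cdot x_s=1$ for all $s$. To take partial derivatives we allow $p$ to be any positive vector, since rescaling $p$ does not affect the contract.

**Lemma 1.** *(i) If (2.1) holds at the optimum with $\mu_a>0$ for every tight $a\neq H$, then $p$ is regular. Almost every belief at which an optimal contract exists is regular.*

*(ii) Near a regular belief the contract is continuously differentiable, and*

$$
W_{st}:=\frac{\partial w_s}{\partial p_t}=T_sT_t\,\Omega_{st}.
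$$

The proof is in the Appendix. Since $W$ is symmetric,

$$
\{s,t\}\text{ is aligned}\iff W_{st}\ge\max\{W_{ss},W_{tt}\}.
\tag{4.3}
$$

We also use the following result. An *independent set* in a graph is a set of vertices with no edges among them.

**Connected Turán theorem** (Christophe et al., 2008; Bougard and Joret, 2008). *A connected graph on $S$ vertices whose largest independent set has size $\alpha$ has at least $N(S,\alpha)$ edges.*

The number $N(S,\alpha)$ is weakly decreasing in $\alpha\le S$. Indeed, splitting one element off a class of size at least two removes at least one within-class pair, and rebalancing the classes cannot increase the number of such pairs.

**Proposition 1 (The guaranteed number of aligned pairs).** *At a regular belief whose optimal contract has rank $k$:*

1. *Any $k+1$ states contain an aligned pair.*
2. *Any two states are joined by a chain of aligned pairs.*
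3. *At least $N(S,k)$ pairs are aligned.*

*In particular, a problem with $K<S$ actions has at least $N(S,K)$ aligned pairs at every regular belief.*

*Proof.* Let $X$ be the matrix with rows $\sqrt{m_s}\,x_s^\top$. Then $P=X(X^\top X)^{-1}X^\top$ is an orthogonal projection of rank $k$, with entries

$$
P_{st}=\sqrt{m_sm_t}\,\langle x_s,x_t\rangle .
$$

Since $P_{ss}\le1$, we have $W_{ss}\le0$. Form a graph by joining distinct states $s$ and $t$ whenever $\langle x_s,x_t\rangle\ge0$. Every edge has $W_{st}\ge0$, and is therefore aligned by (4.3).

Suppose that some $k+1$ states span no edge. Their vectors satisfy a nontrivial relation $\sum z_sx_s=0$. Applying $\nu$ gives $\sum z_s=0$, so the coefficients take both signs. Put

$$
b=\sum_{z_s>0}z_sx_s=\sum_{z_t<0}|z_t|\,x_t .
$$

Then

$$
0\le\langle b,b\rangle=\sum_{z_s>0}\ \sum_{z_t<0}z_s|z_t|\,\langle x_s,x_t\rangle<0,
$$

a contradiction. (This is the classical argument that pairwise obtuse vectors in an open half-space are independent.) Independent sets therefore have size at most $k$, which proves part 1.

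Next, the vector $\sigma=(\sqrt{m_s})_s$ equals $X\nu$, so $P\sigma=\sigma$. Take a nonempty proper subset $U$ of the states. Let $\sigma_U$ agree with $\sigma$ on $U$ and vanish elsewhere. Then

$$
\sum_{s\in U,\ t\notin U}m_sm_t\langle x_s,x_t\rangle
=\sigma_U^\top P(\sigma-\sigma_U)=\|\sigma_U\|^2-\|P\sigma_U\|^2\ge0 .
$$

Some term on the left is nonnegative, so an edge leaves $U$. The graph is connected, which proves part 2.

Part 3 and the final assertion follow from the connected Turán theorem and the monotonicity of $N$. ∎

**Remark 1:** The count does not rely on wages that stay fixed. We have $P_{ss}=1$ only if $e_s$ lies in the row space of $Q$, that is, only if the binding constraints determine $w_s$. If they determine no wage, then $W_{ss}<0$ for every $s$. Both wages then move strictly in each pair counted in the proof.

**Remark 2:** If only one incentive constraint binds, then $k\le2$, however many actions are available. At least $\lfloor (S-1)^2/4\rfloor+1$ pairs are then aligned. At the other extreme, $N(S,k)=S-1$ whenever $k\ge S/2$.

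### 4.3 Examples That Attain the Bound

Proposition 1 uses no ordering of the actions and no particular utility function. One might hope that monotone likelihood ratios, CARA utility or small disagreement would improve it. They do not, even in combination.

**Proposition 2 (The bound is exact for every utility function).** *Fix any $u$ as in Section 2 and any $2\le k<S$. There is a problem with actions $1,\dots,k$ and $H=k$ such that:*

1. *The parties have common beliefs about every action, with $q(k)\succ\dots\succ q(1)$ and $c(k)>\dots>c(1)=0$.*
2. *The principal strictly prefers to implement $H$, and the optimal wage is strictly increasing in output.*
3. *The belief $p=q$ is regular, the contract has rank $k$, and exactly $N(S,k)$ pairs are aligned.*

*The same pairs are aligned for all $p$ near $q$. These include beliefs with $q\succ p$ and beliefs with $p\succ q$.*

We first build a configuration with the right pattern of responses. Its states lie on $k$ rays pointing toward the vertices of a simplex, except for one state near the center. We then turn the configuration into a contracting problem.

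*Proof.* **Step 1: A configuration with $k+1$ states.** We work on the hyperplane $\mathbf 1\cdot x=1$ in $\mathbf R^k$. The directions $d_j=e_j-\frac1k\mathbf 1$ are parallel to it. Choose $\xi$ on the hyperplane, close to $\frac1k\mathbf 1$, with

$$
\xi_1>\tfrac1k>\xi_2>\dots>\xi_k>0 .
$$

Take $x_0=\xi$ and $x_j=e_j$ for $1\le j\le k$, all with weight one. Form the classes $C_1=\{0,1\}$ and $C_j=\{j\}$ for $j\ge2$. We shall maintain two properties as states are added.

**(A)** We have $\langle d_i,d_j\rangle<0$ for $i\ne j$, and $\langle x_s,d_j\rangle<0$ for $s\notin C_j$.

**(B)** We have $\Omega_{st}<\max\{\Omega_{ss},\Omega_{tt}\}$ for every pair in different classes, other than the $k-1$ pairs $\{0,2\},\dots,\{0,k\}$.

Initially $G=I+\xi\xi^\top$, so

$$
G^{-1}=I-\frac{\xi\xi^\top}{1+\|\xi\|^2}.
$$

At $\xi=\frac1k\mathbf 1$, this gives $\langle d_i,d_j\rangle=\langle e_i,d_j\rangle=-1/k$ for $i\ne j$. These quantities remain negative for nearby $\xi$. Moreover,

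$$
\langle x_0,d_j\rangle=\frac{\xi_j-1/k}{1+\|\xi\|^2}<0\qquad(j\ge2).
$$

This proves (A). For $1\le i,j\le k$, including $i=j$, we have $\Omega_{ij}=-\xi_i\xi_j/(1+\|\xi\|^2)$. Hence $\Omega_{ij}<\Omega_{jj}$ when $i<j$, which proves (B).

**Step 2: Adding states.** Suppose that (A) and (B) hold. Add to any class $C_j$ a new state $n$ with

$$
x_n=e_j+Rd_j,\qquad m_n=R^{-3}.
$$

As $R\to\infty$, the matrix $G$ changes by $O(1/R)$. All the earlier strict inequalities therefore persist for large $R$.

For $i\ne j$, the ratio $\langle x_n,d_i\rangle/R$ converges to the old value of $\langle d_j,d_i\rangle$, which is negative. Thus (A) extends to the new state. For $s\notin C_j$, the ratio $\Omega_{sn}/R$ converges to the old value of $\langle x_s,d_j\rangle$, which is also negative. Thus $\Omega_{sn}\to-\infty$ while $\Omega_{ss}$ stays bounded, and (B) extends as well.

Fix $R$ large enough for these conclusions, and so that $x_n$ differs from all earlier points. Repeat until there are $S$ states and the class sizes differ by at most one. Exactly $N(S,k)$ pairs are then left uncovered by (B).

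Finally, normalize the weights to a probability vector $p$. This multiplies $\Omega$ by a positive constant and preserves (B). Call the resulting matrix $\Omega^0$.

**Step 3: Beliefs.** Consider the space

$$
M=\{(\phi\cdot x_s)_s:\phi\in\mathbf R^k\}.
$$

It has dimension $k$ and contains the constants. The points $x_s$ are distinct, so some member of $M$ has distinct coordinates. Relabel the states $1,\dots,S$ so that this member is strictly increasing.

Let $M_0$ consist of the members of $M$ with mean zero under $p$. Its strictly increasing members form a nonempty open subset of $M_0$. Hence $M_0$ has a basis $g_1,\dots,g_{k-1}$ of strictly increasing vectors. Give both parties the beliefs

$$
q_s(a)=p_s\Big(1-\eta\sum_{i=a}^{k-1}g_i(s)\Big),\qquad a=1,\dots,k .
$$

For small $\eta>0$ these are full-support distributions, and $q(k)=p$. Also,

$$
\frac{q_s(a+1)}{q_s(a)}=1+\eta g_a(s)+O(\eta^2)
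$$

is strictly increasing in $s$ for small $\eta$. Fix such an $\eta$. The span of these beliefs is $\{(p_sf_s)_s:f\in M\}$, which is the row space of the matrix with columns $Q_s=p_sx_s$.

**Step 4: Wages and costs.** Fix $\bar w$ in the domain of $u$. For small $\mu>0$, define $w$ by

$$
\frac1{u'(w_s)}=\frac1{u'(\bar w)}+\mu\sum_{a<k}\Big(1-\frac{q_s(a)}{p_s}\Big).
$$

This is possible because $1/u'$ is continuous and strictly increasing. The right side is strictly increasing in $s$, and so is $w$.

Set $\bar u=q(1)\cdot u(w)$ and $c(a)=q(a)\cdot u(w)-\bar u$. Then $c(1)=0$ and

$$
c(a+1)-c(a)=\eta\operatorname{Cov}_p\big(g_a,u(w)\big)>0 .
$$

Every action is tight, and (2.1) holds with $\lambda=1/u'(\bar w)$ and $\mu_a=\mu$. Thus $w$ is optimal and has rank $k$. By Lemma 1, $p$ is regular.

**Step 5: Counting.** The configuration (4.2) of this contract has vectors $u'(w_s)x_s$ and weights $p_sT_s$. As $\mu\to0$, all wages converge to $\bar w$. Writing $\bar T$ for risk tolerance at $\bar w$, we obtain from (4.1) and Lemma 1 that

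$$
W\longrightarrow \bar T\,\Omega^0 .
$$

Fix $\mu$ so small that $W$ inherits the strict inequalities in (B). By (4.3), all those pairs are reversed. At most $N(S,k)$ pairs are aligned, and Proposition 1 gives equality. Regularity, the rank and the strict inequalities persist at nearby beliefs of the principal, so the same conclusion holds there.

It remains to choose outputs. Let $y_s=\Lambda s$. The expected-output advantage of $H$ over each other action is a positive multiple of $\Lambda$. Under common beliefs, Jensen's inequality shows that implementing $a$ costs at least $h(\bar u+c(a))$. For large $\Lambda$, the principal therefore strictly prefers $H$. ∎

**Remark 3:** The construction uses very unequal probabilities. With CARA utility, fixed $k$ and large $S$, this is unavoidable. If $\Gamma=\max_s p_s/\min_s p_s$, then at a regular belief fewer than $2k(S+\Gamma)$ pairs are reversed.

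To see this, note that $T_s=1$. A reversed pair can then be ordered so that

$$
P_{st}<-(1-P_{ss})\sqrt{p_t/p_s}.
$$

Since $P$ has trace $k$, fewer than $2k$ states have $P_{ss}>1/2$. They belong to fewer than $2kS$ pairs. Every other reversed pair has $P_{st}^2>1/(4\Gamma)$. Since $\sum_{s,t}P_{st}^2=k$, there are fewer than $2k\Gamma$ of these.

### 4.4 Disagreement and the Power of Incentives

Individual wages might behave irregularly while some summary of the contract still rises with disagreement. Candidates include the variance of wages under a fixed distribution, their range, and their slope in output. We now extend Observation 4.2 to address all such measures together.

For an optimal contract $w$, let $F(w)$ be the set of feasible contracts with the same tight actions. In utility coordinates, it is a relatively open subset of an affine space of dimension $S-k$.

An *index of power* is any real function $\Phi$ of the contract. It may depend on the agent's characteristics, but not on $p$. We call it *monotone* on a set of beliefs if its value at the optimal contract is weakly increasing throughout that set in the order $\succ$, or weakly decreasing throughout it.

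**Proposition 3 (Optimism and pessimism produce the same contracts).** *Suppose that $q\succ q(a)$ for all $a\ne H$. Let $w$ be optimal at $p$, and suppose that $w$ does not solve the first-best problem. For every neighborhood $\mathcal U$ of $p$, there is a neighborhood $\mathcal V$ of $w$ in $F(w)$ with the following property. Each $w'\in\mathcal V$ is optimal at two beliefs $p^+,p^-\in\mathcal U$ satisfying*

$$
p^+\succ p\succ p^- .
$$

*Consequently, every index of power that is monotone on $\mathcal U$ is constant on $\mathcal V$.*

*Proof.* Take multipliers satisfying (2.1). Some $\mu_a$ is positive, since $w$ is not first best. Hence

$$
\psi_s=\sum_{a\ne H}\mu_a\Big(1-\frac{q_s(a)}{q_s}\Big)
$$

is strictly increasing. Equation (2.1) reads $p_s=u'(w_s)\,q_s\,(\lambda+\psi_s)$, so $\lambda+\psi_s>0$.

For $w'\in F(w)$ and $\gamma$ near one, define a belief by

$$
p_s(\gamma,w')\ \propto\ u'(w'_s)\,q_s\,(\lambda+\gamma\psi_s).
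$$

At this belief $w'$ satisfies (2.1), with multipliers proportional to $\lambda$ and $\gamma\mu_a$. It is therefore optimal. At $w'=w$,

$$
\frac{p_s(\gamma,w)}{p_s}\ \propto\ \gamma+\frac{\lambda(1-\gamma)}{\lambda+\psi_s}.
$$

This ratio is strictly increasing in $s$ for $\gamma>1$, and strictly decreasing for $\gamma<1$.

Fix $\gamma^-<1<\gamma^+$ so close to one that both beliefs $p(\gamma^\pm,w)$ are interior to $\mathcal U$. For $w'$ near $w$, the beliefs $p^\pm=p(\gamma^\pm,w')$ remain in $\mathcal U$, and the strict rankings persist. A monotone index must then satisfy both $\Phi(w')\ge\Phi(w)$ and $\Phi(w')\le\Phi(w)$. ∎

If $q\succ p$, we can choose $\mathcal U$ so that the agent is the more optimistic party throughout. Then $p^-$ represents more disagreement and $p^+$ less, and they lead to the same contract. The reason is that one direction of greater disagreement changes the multipliers but leaves wages fixed. Adding a movement in this direction, or in its opposite, turns any sufficiently small perturbation into a likelihood-ratio shift.

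**Observation 4.3.** *Under the hypotheses of Proposition 3, with CARA utility and $k<S$, the variance of wages under $q$ is not monotone on any neighborhood of $p$.*

*Proof.* Choose $z\ne0$ with $Qz=0$. Since $q\cdot z=0$, it has entries of both signs. The wages

$$
w_s(\tau)=-\log(e^{-w_s}+\tau z_s)
$$

are defined on a bounded open interval of $\tau$, and they belong to $F(w)$ for small $\tau$. Their variance is analytic on that interval. At its right endpoint some wage diverges while another stays bounded, so the variance diverges. It is therefore not constant near zero, and Proposition 3 applies. ∎

With two actions and at least three states, $k<S$ always holds. Under CARA utility and $q\succ q(L)$, the picture for an optimistic agent is then simple. Variance rises with disagreement among the beliefs at which the first best is incentive compatible. It fails to be monotone near every other belief.

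### 4.5 On Going Beyond the Principal's Beliefs

We turn to the third benchmark, under which a wage rises with the agent's probability of its state. There is a similar intuition under common beliefs, since a state that becomes more likely under $H$ is better evidence of effort. Neither intuition has a guarantee like Proposition 1.

**Proposition 4 (No pair is guaranteed for other shifts).** *Let $S\ge2$. For each perturbation below, there is a CARA problem with two actions, $q\succ q(L)$ and $c(H)>c(L)$, in which, for all $t<s$, a marginal shift of probability from $t$ to $s$ strictly lowers $w_s$.*

1. *Only the agent's belief $q$ changes. The problem can be chosen with $q\succ p$.*
2. *The common belief $p=q$ changes. The problem can be chosen with $q$ uniform.*

*Proof.* Write $\ell_s=q_s(L)/q_s$. For constants $\kappa>0$ and $\rho>1$, set

$$
c(L)=0,\qquad c(H)=(\rho-1)\kappa,\qquad \bar u=-\rho\kappa .
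$$

Suppose that $p\cdot\ell<\rho<\ell_1=\max_s\ell_s$, and consider the equation

$$
\sum_s p_s\frac{\rho-\ell_s}{n_s}=0,\qquad n_s=1+\theta(\rho-\ell_s).
\tag{4.4}
$$

The left side is positive at $\theta=0$ and tends to $-\infty$ as $\theta\uparrow1/(\ell_1-\rho)$. Its derivative in $\theta$ is $-D$, where

$$
D=\sum_sp_s(\rho-\ell_s)^2/n_s^2>0 .
$$

So there is a unique root $\theta$ in this interval, and it depends smoothly on $(p,\ell)$. The optimal contract is

$$
w_s=\log\frac{q_sn_s}{\kappa p_s}.
\tag{4.5}
$$

Indeed, (4.4) gives $\sum_sp_s/n_s=1$ and $\sum_sp_s\ell_s/n_s=\rho$, so both actions are tight. Equation (2.1) holds with $\lambda=(1+\theta(\rho-1))/\kappa$ and $\mu_L=\theta/\kappa$.

Under either perturbation $q(L)$ is fixed, so $\dot\ell_s=-\ell_s/q_s$ and $\dot\ell_t=\ell_t/q_t$. The derivative of $(\rho-\ell_s)/n_s$ with respect to $\ell_s$ is $-1/n_s^2$.

**(1)** Differentiating (4.4) and (4.5) with $p$ fixed gives

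$$
D\dot\theta=\frac{p_s\ell_s}{q_sn_s^2}-\frac{p_t\ell_t}{q_tn_t^2},
\qquad
n_s\dot w_s=\frac{1+\theta\rho}{q_s}+(\rho-\ell_s)\dot\theta .
$$

Let $p$ be uniform, $\rho=S-\frac14$ and $b_s=S+1-s$. For small $\eta>0$, take $q_s\propto\eta^{S-s}$ and $\ell_s=b_s/(q\cdot b)$. Then $q(L)$ is a probability vector, $q\succ q(L)$ and $q\succ p$.

As $\eta\to0$, we have $\ell\to b$. Since $p\cdot b<\rho<b_1$, the quantities $\theta$, $D$ and $n_s$ have finite positive limits, which we mark with bars. For $t<s$ we have $q_t/q_s\to0$ and $b_s<\rho$. Therefore

$$
q_tn_s\dot w_s\longrightarrow-\frac{(\rho-b_s)\,p_tb_t}{\bar D\,\bar n_t^2}<0 .
$$

One sufficiently small $\eta$ works for all pairs.

**(2)** Now $p=q$ moves. Put $n(\ell)=1+\theta(\rho-\ell)$ and

$$
\varphi(\ell)=\frac{\rho-\ell}{n(\ell)}+\frac{\ell}{n(\ell)^2},
\qquad\text{so that}\qquad
\varphi'(\ell)=\frac{2\theta\ell}{n(\ell)^3}.
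$$

Differentiation gives

$$
D\dot\theta=\varphi(\ell_s)-\varphi(\ell_t),\qquad
n_s\dot w_s=\frac{\theta\ell_s}{q_s}+(\rho-\ell_s)\dot\theta .
$$

On $[0,\ell_1]$ we have $0<n(\ell)\le1+\theta\rho$. For $\ell_s<\ell_t$, it follows that

$$
D\dot\theta\le-\frac{\theta(\ell_t^2-\ell_s^2)}{(1+\theta\rho)^3}.
$$

Let $q$ be uniform and $\rho=\frac32$. Take $\ell_s=\eta^{3^s}$ for $s\ge2$, and $\ell_1=S-\sum_{s\ge2}\ell_s$. For small $\eta$, the vector $\ell$ is positive and strictly decreasing, with mean one.

As $\eta\to0$, we have $\ell\to(S,0,\dots,0)$. Since $1<\rho<S$, both $\theta$ and $D$ again have finite positive limits. For every $t<s$ we have $\ell_s/\ell_t^2\to0$. Hence

$$
\limsup_{\eta\to0}\frac{n_s\dot w_s}{\ell_t^2}\le-\frac{\rho\,\bar\theta}{\bar D\,(1+\bar\theta\rho)^3}<0 .
$$

Again one sufficiently small $\eta$ works for all pairs. ∎

## 5 Conclusions

The prediction that wages move against the principal's beliefs survives in every finite problem, but only for some pairs of states. With $k<S$ actions, the exact guarantee at regular beliefs is $N(S,k)$ pairs. Monotone likelihood ratios, small disagreement and restrictions on utility add nothing to it. For shifts in the agent's belief or in a common belief, no pair is guaranteed. When the dominant action is implemented and moral hazard distorts the contract, no index that distinguishes among nearby contracts with the same binding constraints is monotone in likelihood-ratio disagreement.

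Our count concerns marginal shifts with a fixed implemented action. It does not cover large shifts, or the null set of beliefs that are not regular. It is also a worst case over beliefs, and Remark 3 shows that bounds on probabilities can improve it under CARA utility. The exact count under such bounds remains open.

## Appendix: Proof of Lemma 1

Fix a positive vector $p$ with optimal utility vector $v$, tight set $B$ and rank $k$. Let $\mathcal K_B$ be the cone generated by $q$ and the vectors $q-q(a)$ for $a\in B\setminus\{H\}$. It spans the row space of $Q$. Condition (2.1) says that

$$
r=\big(p_sh'(v_s)\big)_s\in\mathcal K_B .
$$

For $\tilde p$ near $p$, consider the system

$$
\tilde p_s\,h'(\tilde v_s)=\tilde\nu\cdot Q_s\quad\forall s,\qquad Q\tilde v=Qv .
\tag{A.1}
$$

Its Jacobian in $(\tilde v,\tilde\nu)$ is invertible, because $p_sh''(v_s)>0$ and $Q$ has full row rank. By the implicit function theorem, it has a continuously differentiable local solution.

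**(i)** Suppose that $r$ lies in the relative interior of $\mathcal K_B$. Then $Q^\top\tilde\nu$ remains in $\mathcal K_B$ for $\tilde p$ near $p$. The constraints for actions outside $B$ remain slack. Thus $\tilde v$ is optimal with tight set $B$, and $p$ is regular. A strictly positive combination of all the generators lies in the relative interior, which proves the first claim.

It follows that a nonregular $p$ has the form $p_s=r_s/h'(v_s)$, where $v$ lies in an affine space of dimension $S-k$ determined by $B$, and $r$ lies in a proper face of $\mathcal K_B$. Such a face has dimension at most $k-1$. There are finitely many sets $B$ and finitely many faces. The nonregular vectors are therefore covered by finitely many $C^1$ images of sets of dimension at most $S-1$, and they form a null set in $\mathbf R^S$. This set is invariant under positive scaling, so its intersection with the simplex is null in the simplex.

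**(ii)** Near a regular belief, the optimal contracts solve (A.1). That system characterizes the unique minimizer of the objective subject to $Q\tilde v=Qv$. The optimal contracts therefore coincide with the differentiable local solution.

Write the first equation as $p_s=u'(w_s)\,\nu\cdot Q_s$. Logarithmic differentiation and (4.2) give

$$
dw_s=T_s\Big(x_s\cdot d\nu-\frac{dp_s}{p_s}\Big).
\tag{A.2}
$$

Differentiating the constraints gives

$$
0=\sum_sQ_su'(w_s)\,dw_s=\sum_sp_sx_s\,dw_s .
$$

Substituting (A.2), we obtain $G\,d\nu=\sum_tT_tx_t\,dp_t$. Inserting this in (A.2) yields

$$
\frac{\partial w_s}{\partial p_t}=T_sT_t\langle x_s,x_t\rangle-\delta_{st}\frac{T_s}{p_s}=T_sT_t\,\Omega_{st}.
$$

This proves the lemma. ∎
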